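\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,cite}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Es}{E_{\mathrm{s}}}
\newcommand{\Et}{E_{\mathrm{t}}}
\newcommand{\gap}{\bar D^{\min}-\bar D^{*}}
\allowdisplaybreaks

\begin{document}

\title{The Leading-Order Distortion Cost of a Finite Battery and Memory
in Energy-Neutral Source-Channel Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an energy-harvesting sensor that compresses and transmits measurements in a finite-state Markov environment, using a data buffer of size $A$ and a battery of size $B$. Castiglione and Matz placed the excess distortion caused by the finite buffers between the orders $A^{-2}+B^{-2}$ and $A^{-2}\ln^2A+B^{-2}\ln^2B$. We determine its leading term, constant included. Suppose that the Lagrange dual of the infinite-buffer problem is smooth with nonsingular Hessian at positive optimal prices, and that the buffer increments have nonsingular asymptotic covariance. Then the excess distortion equals $\Lambda(A,B)+O(A^{-3}+B^{-3})$, uniformly in the ratio $A/B$. Here $\Lambda(A,B)$ is the ergodic constant of a Bellman equation on a rectangle and has order $A^{-2}+B^{-2}$. We give a policy that attains this value and show that the order of the remainder cannot be reduced in general. Apart from explicit special cases, $\Lambda$ is not the sum of a memory term and a battery term. For singular covariance we obtain the limit of the rescaled excess distortion at every fixed ratio $A/B$.
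\end{abstract}

\section{Introduction}

A sensor that runs on harvested energy relies on two buffers. The battery evens out the energy supply, and the memory evens out the mismatch between the compression rate and the channel rate. Since compression and transmission draw on the same energy, an action that relieves one buffer generally loads the other.

Castiglione, Simeone, Erkip and Zemen \cite{CSEZ} characterized the distortion achievable with unlimited buffers. Castiglione and Matz \cite{CM} studied the optimality gap caused by a memory of size $A$ and a battery of size $B$. They gave a lower bound of order $A^{-2}+B^{-2}$, and a policy that switches the drifts at the buffer midpoints and has gap $O(A^{-2}\ln^2A+B^{-2}\ln^2B)$. This type of policy and its squared logarithm go back to Tse's work on buffered compression \cite{Tse}. They also appear in the energy management schemes of Srivastava and Koksal \cite{SK}. Later work on online policies includes additive guarantees that hold for every battery size, for throughput \cite{SO} and for distortion \cite{AU}. These guarantees do not identify the large-buffer asymptotics.

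In this paper we prove that, under a smoothness condition and a nondegeneracy condition stated in Section~III, the gap equals
\[
\Lambda(A,B)+O(A^{-3}+B^{-3}),
\]
with no restriction on $A/B$. The function $\Lambda$ has order $A^{-2}+B^{-2}$ and depends on the model only through two $2\times2$ matrices. The result removes the logarithms from the upper bound of \cite{CM}, gives matching constants for the two coupled buffers, and has a remainder of the best possible order.

Several ingredients are known. Ata, Harrison and Shepp \cite{AHS} solved a drift control problem for a single Brownian buffer. Lasry and Lions \cite{LL} introduced Bellman equations with infinite boundary values for state-constrained diffusions in smooth domains. Braverman, Gurvich and Huang \cite{BGH} bound the error of a Brownian approximation to a Markov decision process through third derivatives of the value function. We also use perturbed test functions \cite{Kushner}, reflection coupling \cite{LR}, and control by prices attached to virtual queues \cite{Neely}. The difficulty here is that the Bellman equation has no explicit solution in general, its domain has corners, and its third derivatives blow up at the boundary. We handle this with Lyapunov functions built from the gradient of the solution, and with a symmetry that cancels the third-order error.

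\section{System Model}

We use the model of \cite{CM}. In slot $k$ the environment is $\omega_k=(Q_k,H_k,E_{\mathrm h,k})$, consisting of the observation state, the channel state and the harvested energy. It is a stationary irreducible Markov chain on a finite set, with steady-state pmf $\Pr(\omega)$ and transition operator $\Pi$. We assume $E_{\mathrm h,k}\ge0$ and $\E[E_{\mathrm h,k}]>0$.

\emph{Energy buffer.} The sensor spends $E_{\mathrm s,k}\ge 0$ on compression and $E_{\mathrm t,k}\ge0$ on transmission, subject to $E_{\mathrm s,k}+E_{\mathrm t,k}\le E_k$. The battery level obeys
\[
E_{k+1}=\min\{B,\;E_k-E_{\mathrm s,k}-E_{\mathrm t,k}+E_{\mathrm h,k}\}.
\]

\emph{Source encoder.} In state $q$ the encoder picks a pair $(D,\Es)$ from a set $\mathcal A_q\subset[0,D_{\max}]\times[0,\infty)$ and outputs $f^{(q)}(D,\Es)\ge0$ bits. It may always \emph{skip} the measurement. This is the pair $(D_{\max},0)$, which outputs no bits.

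\emph{Transmitter.} In state $h$, the energy $\Et$ conveys up to $g^{(h)}(\Et)$ bits. Each $g^{(h)}$ is non-decreasing with $g^{(h)}(0)=0$. We assume that $g_0=g^{(h_0)}(e_0)>0$ for some $h_0$ and $e_0$, which we fix.

\emph{Data buffer.} The queue length obeys
\[
X_{k+1}=\min\big\{A,\;[X_k-g^{(H_k)}(E_{\mathrm t,k})]^++f^{(Q_k)}(D_k,E_{\mathrm s,k})\big\}.
\]
A packet that overflows the memory is lost, and its distortion is counted as $D_{\max}$. In \cite{CM} the same penalty is charged whenever the battery is drained or the memory is full. Our results hold with or without these extra penalties.

It is convenient to combine the two levels into
\[
Z_k=\Big(X_k-\frac A2,\;\frac B2-E_k\Big)\in\overline{R},\qquad
R=R_{A,B}=\Big(-\frac A2,\frac A2\Big)\times\Big(-\frac B2,\frac B2\Big).
\]

\section{Problem Statement and Main Results}

\subsection{Problem Statement}

A policy $\pi$ selects the action in slot $k$ from the states $(E_j,X_j,Q_j,H_j)$, $j\le k$. Our lower bounds also allow randomization and knowledge of $E_{\mathrm h,1},\dots,E_{\mathrm h,k}$. With $D_k$ the distortion actually incurred, let
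\[
\bar D^\pi=\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\E^\pi[D_k],\qquad
\bar D^{\min}=\bar D^{\min}(A,B)=\inf_\pi\bar D^\pi .
\]
The initial buffer levels are arbitrary. The benchmark is the problem $\mathrm{CP}(0,0)$ of \cite{CM}, with its two energy constraints merged.

\begin{defn}\label{def:cp}
$\bar D^*$ is the infimum of $\sum_q\Pr(q)D^{(q)}$ over $(D^{(q)},\Es^{(q)})\in\mathcal A_q$ and $\Et^{(h)}\ge0$, subject to
\begin{align*}
\sum_q\Pr(q)f^{(q)}(D^{(q)},\Es^{(q)})&\le\sum_h\Pr(h)g^{(h)}(\Et^{(h)}),\\
\sum_q\Pr(q)\Es^{(q)}+\sum_h\Pr(h)\Et^{(h)}&\le\E[E_{\mathrm h,k}].
\end{align*}
\end{defn}

In state $\omega=(q,h,e)$, an action has the nominal increment
\[
w=\big(f^{(q)}(D,\Es)-g^{(h)}(\Et),\;\Es+\Et-e\big).
\]
For a vector $p=(p_1,p_2)$ of prices for bits and for energy, put
\begin{equation}\label{eq:dual}
\phi_\omega(p)=\inf_{(D,\Es)\in\mathcal A_q,\;\Et\ge0}\{D+p\cdot w\}.
\end{equation}
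The following condition is in force throughout.

\begin{assum}\label{as}
There is $p^*\in(0,\infty)^2$ such that, for $p$ near $p^*$, the infimum in \eqref{eq:dual} is attained and each $\phi_\omega$ is of class $C^4$. Moreover, $\sum_\omega\Pr(\omega)\nabla\phi_\omega(p^*)=0$, and
\[
K=-\sum_\omega\Pr(\omega)\nabla^2\phi_\omega(p^*)
\]
is positive definite.
\end{assum}

The function $\phi_\omega+p_2e$ is the sum of a concave source part and a concave channel part, so both parts are differentiable near $p^*$. Their values and gradients determine the minimizer in \eqref{eq:dual}. The minimizer is therefore unique and continuous in $p$, it does not depend on $e$, and its increment is $\nabla\phi_\omega(p)$. At $p^*$ the minimizers meet both constraints of Definition~\ref{def:cp} with equality. Together with weak duality, this gives
\begin{equation}\label{eq:Dstar}
\bar D^*=\sum_\omega\Pr(\omega)\phi_\omega(p^*).
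\end{equation}

Assumption~\ref{as} takes the place of the Taylor expansion of the distortion-drift function used in \cite{CM}. It holds, for example, if the $f^{(q)}$ are jointly convex on convex sets, the $g^{(h)}$ are concave, and Definition~\ref{def:cp} has an interior solution with positive multipliers, near which these functions are $C^4$ with nonsingular Hessians. Smoothness then follows from the implicit function theorem. State $q$ contributes $\Pr(q)J(p_1^*\nabla^2f^{(q)})^{-1}J^{\mathsf T}$ to $K$, where $J$ is the Jacobian of $(f^{(q)},\Es)$. This contribution is positive definite because $\partial f^{(q)}/\partial D=-1/p_1^*\neq0$.

The second matrix that we need is the asymptotic covariance
\[
\Sigma=\lim_{n\to\infty}\frac1n\,\mathrm{Cov}\Big(\sum_{k=1}^n\nabla\phi_{\omega_k}(p^*)\Big).
\]
We write $\Sigma\succ0$ if it is positive definite. This is the case if $\Sigma_{11}>0$ and the harvest process has positive asymptotic variance and is independent of the observation and channel processes.

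\subsection{Lower bound on the achievable distortion}

\begin{defn}\label{def:Lambda}
For a smooth function $U$ of two variables let
\[
\N[U]=\tfrac12\,\mathrm{tr}(\Sigma\nabla^2U)-\tfrac12\,\nabla U^{\mathsf T}K\,\nabla U .
\]
For a bounded open convex set $\Omega\ni0$ define
\[
\Lambda(\Omega)=\sup_{U\in C^\infty(\mathbb R^2)}\;\min_{z\in\overline\Omega}\;\N[U](z),
\qquad \Lambda(A,B)=\Lambda(R_{A,B}).
\]
\end{defn}

Enlarging $\Omega$ cannot increase $\Lambda(\Omega)$, and $\Lambda(t\Omega)=t^{-2}\Lambda(\Omega)$. The operator $\N$ is the Bellman operator of a Brownian motion with covariance $\Sigma$ whose drift $u$ costs $\frac12u^{\mathsf T}K^{-1}u$ per unit time.

Besides rectangles we need certain parallelograms. Put $\kappa=K_{12}/K_{22}$. A \emph{cell} is a set
\[
\Omega=\{z:\ |n_i\cdot z|<L_i/2,\ i=1,2\},
\]
where $(n_1,n_2)$ is one of the pairs
\[
\big((1,0),(0,1)\big),\qquad \big((1,-\kappa),(0,1)\big),\qquad\big((1,0),(-K_{12}/K_{11},1)\big).
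\]
A cell is \emph{separable} if $n_1^{\mathsf T}Kn_2=0$, which holds for the last two pairs. We write $d(z)=\min_i\,(L_i/2-|n_i\cdot z|)$.

\begin{prop}\label{p:pde}
Let $\Sigma\succ0$. On every cell $\Omega$ there is a smooth, even, convex function $V$ with $V(0)=0$ such that
\begin{equation}\label{eq:hjb}
\N[V]=\Lambda(\Omega)\ \text{ in }\Omega,\qquad V(z)\to\infty\ \text{ as }z\to\partial\Omega .
\end{equation}
On a separable cell one may take
\begin{equation}\label{eq:sep}
V(z)=-\sum_{i=1}^2\frac{n_i^{\mathsf T}\Sigma n_i}{n_i^{\mathsf T}Kn_i}\ln\cos\frac{\pi\,n_i\cdot z}{L_i},
\qquad
\Lambda(\Omega)=\frac{\pi^2}2\sum_{i=1}^2\frac{(n_i^{\mathsf T}\Sigma n_i)^2}{(n_i^{\mathsf T}Kn_i)\,L_i^2}.
\end{equation}
The value $\Lambda(A,B)$ lies between two positive constant multiples of $A^{-2}+B^{-2}$.
\end{prop}

On separable cells, $V$ always denotes the function in \eqref{eq:sep}. All propositions are proved in the Appendix.

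\begin{prop}\label{p:lower}
Under Assumption~\ref{as} and for $\Sigma\succ0$, there are constants $C$ and $L_0$ such that
\[
\gap\ge\Lambda(A,B)-C(A^{-3}+B^{-3})\qquad\text{for all }A,B\ge L_0 .
\]
These constants depend only on $\Pi$ and on the functions $\phi_\omega$ near $p^*$.
\end{prop}

\subsection{Distortion achievable with finite buffer size}

Our policy operates in a \emph{working cell} $\Omega^-\subset R$. If $\max\{A,B\}\le\min\{A,B\}^{4/3}$, then $\Omega^-=R$. If $A>B^{4/3}$, then
\begin{equation}\label{eq:inner}
\Omega^-=\{z:\ |z_1-\kappa z_2|<(A-|\kappa|B)/2,\ |z_2|<B/2\}.
\end{equation}
If $B>A^{4/3}$, the two buffers exchange roles. Let $V$ and $d$ belong to $\Omega^-$.

\begin{defn}\label{def:policy}
The policy $\pi^\star$ has two parameters $m<m'$ and keeps a virtual state $Y_k\in\Omega^-$, with $Y_1=0$. Slot $k$ is \emph{regular} if $Z_k\le Y_k$ in both components. Otherwise it is a \emph{recovery} slot.

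In a regular slot, take the minimizer of \eqref{eq:dual} at the price
\[
p^*+\nabla V(Y_k),
\]
let $w_k$ be its increment, and put $Y_k^+=Y_k+w_k$. Execute this action, with the surplus $Y_{k,2}-Z_{k,2}$ added to the transmit energy. If $d(Y_k^+)\ge m$, set $Y_{k+1}=Y_k^+$. Otherwise perform a \emph{reset}: define $Y_{k+1}$ by
\[
n_i\cdot Y_{k+1}=(1-2m'/L_i)\;n_i\cdot Y_k^+,\qquad i=1,2 .
\]

In a recovery slot, skip the measurement and set $Y_{k+1}=Y_k$. Transmit with energy $e_0$ if $Z_{k,1}>Y_{k,1}$, $H_k=h_0$ and $E_k\ge e_0$. Otherwise spend nothing.
\end{defn}

We will see that $Y^+_{k,2}=Z_{k+1,2}$ in regular slots, so the policy does not need to observe the harvest separately. Unlike the policy of \cite{CM}, it has an internal state, and its prices vary continuously with both coordinates of that state.

\begin{prop}\label{p:upper}
Under Assumption~\ref{as} and for $\Sigma\succ0$, there are constants $m,m',C,L_0$ such that, for all $A,B\ge L_0$, the policy $\pi^\star$ is energy-neutral, never overflows the memory, and satisfies
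\[
\bar D^{\pi^\star}-\bar D^*\le\Lambda(A,B)+C(A^{-3}+B^{-3}).
\]
\end{prop}

Propositions~\ref{p:lower} and~\ref{p:upper} together give the main result.

\begin{thm}\label{thm}
Under Assumption~\ref{as} and for $\Sigma\succ0$,
\[
\bar D^{\min}(A,B)=\bar D^*+\Lambda(A,B)+O(A^{-3}+B^{-3})
\]
as $\min\{A,B\}\to\infty$, uniformly in $A/B$.
\end{thm}

Along a ray $(A,B)=(ta,tb)$, the theorem reads $(\gap)^{-1/2}=t\,\Lambda(a,b)^{-1/2}+O(1)$. It thus determines the buffer sizes needed for a small target gap up to an additive constant. No formula that involves only $K$, $\Sigma$, $A$ and $B$ can have a remainder of smaller order.

\begin{prop}\label{p:sharp}
For every system that satisfies Assumption~\ref{as} with $\Sigma\succ0$, there is another such system with the same $\bar D^*$, $K$ and $\Sigma$, whose minimum distortion is larger by at least $B^{-3}$ when $A=B^2$ and $B$ is large.
\end{prop}

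The condition $\Sigma\succ0$ can be dropped if one fixes the ratio $A/B$ and gives up the rate.

\begin{prop}\label{p:sing}
Under Assumption~\ref{as} alone, for all $a,b>0$,
\[
\lim_{t\to\infty}t^2\big(\bar D^{\min}(ta,tb)-\bar D^*\big)=\Lambda(a,b)<\infty .
\]
\end{prop}

\section{Closed-Form Results}

We do not have an elementary formula for $\Lambda$ in general. The next result lists what can be computed and shows that the buffers interact at leading order.

\begin{prop}\label{p:closed}
Let $\Sigma\succ0$.
\begin{enumerate}
\item[(a)] If $A>|\kappa|B$, then for some $\vartheta=\vartheta(A,B)$ with $|\vartheta|\le|\kappa|$,
\[
\Lambda(A,B)=\frac{\pi^2}{2}\left[\frac{(\Sigma_{11}-2\kappa\Sigma_{12}+\kappa^2\Sigma_{22})^2}{(K_{11}-\kappa K_{12})(A+\vartheta B)^2}+\frac{\Sigma_{22}^2}{K_{22}B^2}\right].
\]
In particular, $\Lambda=\frac{\pi^2}2\big[\Sigma_{11}^2/(K_{11}A^2)+\Sigma_{22}^2/(K_{22}B^2)\big]$ if $K_{12}=0$.
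\item[(b)] If $\Sigma=\tau K$, then $\Lambda(A,B)$ is $\tau/2$ times the first Dirichlet eigenvalue of $-\Delta$ on the parallelogram $\Sigma^{-1/2}R_{A,B}$.
\item[(c)] If $K_{12}\ne0$ and $\Sigma_{11}/K_{11}\ne\Sigma_{22}/K_{22}$, then $\Lambda$ is not of the form $c_1A^{-2}+c_2B^{-2}$. Hence $\gap$ is not asymptotic to any function of this form.
\end{enumerate}
\end{prop}

As an example, take a Gaussian source with $f=\frac12\ln(1/D)$, $0<D\le1$, and no compression energy, and a fading channel with $g^{(h)}=\frac12\ln(1+h\Et)$. Let $\mu=\E[E_{\mathrm h,k}+1/H_k]$ be the water level, and suppose that $\mu h>1$ for all $h$. Then $\bar D^*=\exp(-\E[\ln(\mu H_k)])$ and $p^*=(2\bar D^*,\bar D^*/\mu)$, and near $p^*$
\[
\nabla\phi_\omega(p)=\Big(\frac12\ln\frac{4p_2}{hp_1^2},\ \frac{p_1}{2p_2}-\frac1h-e\Big),
\qquad
K=\frac1{2\bar D^*}\begin{pmatrix}1&-\mu\\-\mu&2\mu^2\end{pmatrix}.
\]
So Assumption~\ref{as} holds and $K_{12}\neq 0$. The matrix $\Sigma$ is the asymptotic covariance of $(\frac12\ln H_k,\;E_{\mathrm h,k}+1/H_k)$. If it is nonsingular and $A>B/(2\mu)$, then
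\[
\frac{\bar D^{\min}}{\bar D^*}=1+\frac{2\pi^2\big(\Sigma_{11}+\Sigma_{12}/\mu+\Sigma_{22}/(4\mu^2)\big)^2}{(A+\vartheta B)^2}+\frac{\pi^2\Sigma_{22}^2}{2\mu^2B^2}+O(B^{-3}),
\qquad|\vartheta|\le\frac1{2\mu}.
\]

\section{Concluding Remarks}

For smooth models with nonsingular covariance, the distortion caused by a finite battery and memory equals $\Lambda(A,B)$ up to an error of third order. Thus the price sensitivity $K$ and the covariance $\Sigma$ are all that matters at leading order. Proposition~\ref{p:sharp} shows that finer features of the system enter at the next order. We have not identified that term, nor have we obtained a rate of convergence for singular $\Sigma$.

\section*{Appendix}

The letters $c$ and $C$ denote positive constants that do not depend on the buffer sizes or on the cell, and $F\asymp G$ means $cG\le F\le CG$. We write $|x|_M^2=x^{\mathsf T}Mx$ and $\Delta_\Sigma=\frac12\mathrm{tr}(\Sigma\nabla^2)$.

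On a given cell we use the coordinates $n_i\cdot z$ and call them $z_i$ again. Increments transform like $z$ and prices like gradients, so the entries of $K$ and $\Sigma$ become $n_i^{\mathsf T}Kn_j$ and $n_i^{\mathsf T}\Sigma n_j$, and $\N$ keeps its form. The cell becomes a rectangle, and $d$ is the distance to its boundary. Only three coordinate systems occur. We put $L=\min\{L_1,L_2\}$, so that $d\le L/2$. Componentwise statements about $Z_k$ and $Y_k$ refer to the original coordinates.

By \emph{interior estimates} we mean the $W^{2,p}$ and Schauder estimates \cite[Chs.~6, 9]{GT}, applied on the disc of radius $d(z)/4$ around $z$ after rescaling it to unit size. In particular, suppose that $\Delta_\Sigma u+b\cdot\nabla u=G$ on this disc, with $|u|\le M$, $|\nabla^jb|\le C_jd^{-1-j}$ and $|\nabla^jG|\le C_jMd^{-2-j}$ for $j\ge0$. Then $|\nabla^ju(z)|\le C_j'Md^{-j}$ for all $j$.

\subsection*{Proof of Proposition \ref{p:pde}}

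We write $\lambda=\Lambda(\Omega)$ and $P=\nabla V$. Along with the proposition we prove
\begin{equation}\label{eq:est}
0\le\lambda\le CL^{-2},\qquad|\nabla^jV|\le C_jd^{-j}\ \ (j\ge1),\qquad|P|+L^{-1}\ge c\,d^{-1}.
\end{equation}

\emph{Step 1: Identification of the constant.} Suppose that a smooth $V$ tends to $\infty$ at $\partial\Omega$ and that $\N[V]$ equals a constant $\lambda'$. For $U\in C^\infty(\mathbb R^2)$, the function $V-U$ has an interior minimum. There $\nabla U=\nabla V$ and $\nabla^2U\preceq\nabla^2V$, so $\N[U]\le\lambda'$. Hence $\lambda\le\lambda'$. For $t<1$, the function $V(tz)$ is smooth near $\overline\Omega$ and shows that $\lambda\ge t^2\lambda'$. Thus $\lambda'=\lambda$.

For separable cells, \eqref{eq:sep} and \eqref{eq:est} now follow by differentiation. On $R_{A,B}$, the test function $-(\Sigma_{11}/K_{11})\ln\cos(\pi z_1/A')$ with $A'\downarrow A$ gives $\Lambda(A,B)\ge\pi^2\Sigma_{11}^2/(2K_{11}A^2)$, and likewise for $B$. It remains to construct $V$ on a general cell and prove \eqref{eq:est}.

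\emph{Step 2: Construction and upper bounds.} For an integer $\ell\ge1$ and a planar Brownian motion $W$, let
\[
v_\ell(z)=\inf_u\E\int_0^\infty e^{-t/\ell}\Big[\tfrac12|u_t|^2_{K^{-1}}+\ell\,\mathrm{dist}\Big(z+\int_0^tu_s\,ds+\Sigma^{1/2}W_t,\ \Omega\Big)\Big]dt,
\]
where $u$ ranges over progressively measurable controls with $|u_t|\le\|K\|\ell^2$. This function is nonnegative, even, convex and $\ell^2$-Lipschitz. The discounted value of a uniformly elliptic drift control problem with compact control set and Lipschitz data is a $C^2$ solution of its Bellman equation \cite[Ch.~3]{ABG}. The control $-K\nabla v_\ell$ respects the bound, so this equation is
\begin{equation}\label{eq:disc}
\N[v_\ell]=v_\ell/\ell-\ell\,\mathrm{dist}(\cdot,\Omega)\qquad\text{on }\mathbb R^2 .
\end{equation}

Fix $z\in\Omega$ and $d=d(z)$. Let $\zeta$ be a cutoff supported in the disc of radius $d$ around $z$, equal to $1$ on the disc of radius $d/2$, with $|\nabla\zeta|\le4/d$. Multiplying \eqref{eq:disc} by $\zeta^2$ and integrating by parts gives
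\[
\int\zeta^2\Big(\tfrac12|\nabla v_\ell|_K^2+\frac{v_\ell}\ell\Big)
=-\int\zeta\,\nabla\zeta^{\mathsf T}\Sigma\nabla v_\ell
\le\tfrac14\int\zeta^2|\nabla v_\ell|_K^2+C\int|\nabla\zeta|^2 .
\]
So the mean of $|\nabla v_\ell|^2+v_\ell/\ell$ over the smaller disc is at most $Cd^{-2}$. By monotonicity of the gradient, $|\nabla v_\ell(x)|\ge\frac12|\nabla v_\ell(z)|$ whenever $x-z$ makes an angle of at most $\pi/3$ with $\nabla v_\ell(z)$. Also, $v_\ell$ is smallest at $0$. Therefore
\begin{equation}\label{eq:grad}
|\nabla v_\ell|\le C/d\ \text{ in }\Omega,\qquad 0\le v_\ell(0)/\ell\le CL^{-2},
\end{equation}
where $C$ depends only on $K$ and on an upper bound for $\|\Sigma\|$.

By interior estimates, along a subsequence $v_\ell-v_\ell(0)$ converges in $C^2_{\mathrm{loc}}(\Omega)$ to an even convex function $V$, and $v_\ell(0)/\ell$ converges to some $\lambda'\in[0,CL^{-2}]$. We have $\N[V]=\lambda'$ and $|P|\le C/d$. The rescaled function $x\mapsto V(z+d(z)x)-V(z)$ has bounded gradient for $|x|\le1/2$ and solves the same equation with the bounded constant $\lambda'd(z)^2$. Repeated interior estimates give $|\nabla^jV|\le C_jd^{-j}$.

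\emph{Step 3: Boundary behavior.} Choose $\theta$ with $\theta\Sigma\succeq K$. For every $C^2$ function $v$,
\begin{equation}\label{eq:exp}
\Delta_\Sigma e^{-\theta v}\ge-\theta e^{-\theta v}\N[v].
\end{equation}
Hence $u_\ell=e^{-\theta(v_\ell-v_\ell(0))}\in(0,1]$ satisfies
\[
\Delta_\Sigma u_\ell\ge\theta\ell\,u_\ell\,\mathrm{dist}(\cdot,\Omega)-C_\Omega ,
\]
with $C_\Omega$ independent of $\ell$, because $u_\ell v_\ell\le v_\ell(0)+1/\theta$. Integration against nonnegative test functions shows that $u_\ell\,\mathrm{dist}(\cdot,\Omega)\to0$ in $L^1_{\mathrm{loc}}$. So $u_\ell$ converges in $L^1_{\mathrm{loc}}$ to the function $u$ that equals $e^{-\theta V}$ in $\Omega$ and $0$ elsewhere, and $\Delta_\Sigma u\ge-C_\Omega$ as distributions.

Mollify $u$ at radius $\delta$. By the maximum principle on the rectangle with sides $L_i+2\delta$, the result is at most $C_\Omega((L_i/2+\delta)^2-z_i^2)/\Sigma_{ii}$ for $i=1,2$. Letting $\delta\to0$ shows that $V\to\infty$ at $\partial\Omega$. By Step~1, $\lambda'=\lambda$.

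\emph{Step 4: Lower bound on the gradient.} Fix $z$ and put $\varrho=(|P(z)|+1/L)^{-1}\le L$. We must show that $\varrho\le Cd(z)$, so assume $d(z)\le\varrho$. Let $O$ be the set of points of $\Omega$ at distance less than $\varrho$ from $z$, and now let $u=e^{-\theta(V-V(z))}$. On $O$, convexity gives $u\le e^\theta$, and \eqref{eq:exp} gives $\Delta_\Sigma u\ge-C\varrho^{-2}$. Let $\varrho\,t(x)$ be the distance from $x$ to the side of $\Omega$ nearest to $z$, so that $0\le t\le2$ on $O$. For a large constant $M$, the function
\[
b(x)=e^\theta|x-z|^2/\varrho^2+M\,t(x)(2-t(x))
\]
satisfies $\Delta_\Sigma b\le\Delta_\Sigma u$ in $O$ and $b\ge u$ on $\partial O$. Thus $1=u(z)\le b(z)\le2Md(z)/\varrho$. This completes the proof of \eqref{eq:est} and of Proposition~\ref{p:pde}.

\subsection*{Proof of Proposition \ref{p:lower}}

We need four lemmas. The first three are used again for Proposition~\ref{p:upper}. Define
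\[
\LL=\Delta_\Sigma-(KP)\cdot\nabla .
\]
Differentiating \eqref{eq:hjb} and using \eqref{eq:est}, we obtain
\begin{equation}\label{eq:LV}
\LL P_i=0,\qquad \LL V=\lambda-\tfrac12|P|_K^2\le CL^{-2}-cd^{-2},\qquad|\nabla^2V|\asymp d^{-2}.
\end{equation}
The last relation holds because $\Delta_\Sigma V=\lambda+\frac12|P|_K^2$ and $\lambda\ge cL^{-2}$ by Step~1. We write $F\in\Sc_\gamma$ if $F$ is smooth on $\{d>4\}$ and satisfies $|\nabla^jF|\le Cd^{-j-\gamma}$ there for $1\le j\le4$.

\begin{lem}[Lyapunov functions]\label{l:lyap}
For each $\beta>0$ there is a smooth function $F_\beta$ on $\Omega$ with $F_\beta\in\Sc_\beta$, $F_\beta\asymp d^{-\beta}$, and
\[
\LL F_\beta=(\beta-1)J_\beta+O(L^{-1}d^{-1-\beta}),\qquad J_\beta\asymp d^{-2-\beta}.
\]
\end{lem}

\begin{proof}
Let $\xi(z)=(2z_1/L_1,2z_2/L_2)$. We claim that
\begin{equation}\label{eq:xi}
\xi\cdot P\ge\tfrac12|P|-C/L .
\end{equation}
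If $P(z)\neq0$, put $x=z-\frac L2\xi(z)+\frac L4P(z)/|P(z)|$. Then $d(x)\ge L/4$ and $|x-z|\le L$. Monotonicity of $P$ gives $P(z)\cdot(x-z)\le P(x)\cdot(x-z)\le C$, which is \eqref{eq:xi}.

For the four vectors $\eta=(\pm\frac14,0),(0,\pm\frac14)$, put $\psi_\eta=(\xi+\eta)\cdot P+M/L$. For a large constant $M$, \eqref{eq:xi} and \eqref{eq:est} give $\psi_\eta\asymp d^{-1}$ and $|\nabla^j\psi_\eta|\le C_jd^{-1-j}$. Since $\LL P_i=0$ and $\xi$ is linear with gradient $O(1/L)$, we have $\LL\psi_\eta=O(L^{-1}d^{-2})$. Since $\nabla\psi_\eta-\nabla\psi_{-\eta}=2(\nabla^2V)\eta$, we also have $\sum_\eta|\nabla\psi_\eta|^2\asymp d^{-4}$. Now take $F_\beta=\sum_\eta\psi_\eta^\beta$ and use
\[
\LL\psi^\beta=\beta\psi^{\beta-1}\LL\psi+\tfrac12\beta(\beta-1)\psi^{\beta-2}|\nabla\psi|_\Sigma^2.\qedhere
\]
\end{proof}

We next expand one step of the discrete dynamics. Fix $y_0>0$ so small that, for $|y|\le y_0$, the price $p=p^*+y$ lies in the neighborhood of Assumption~\ref{as} and satisfies $0<p_i<2p_i^*$ in the original coordinates. Put
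\[
\varphi_\omega(y)=\phi_\omega(p^*+y)-\phi_\omega(p^*),\qquad
w_\omega(y)=\nabla\varphi_\omega(y),\qquad
r_\omega(y)=\varphi_\omega(y)-y\cdot w_\omega(y),
\]
and let $\bar w$ be a bound for $|w_\omega(y)|$. The minimizer at the price $p^*+y$ has increment $w_\omega(y)$ and distortion
\begin{equation}\label{eq:dist}
\phi_\omega(p^*)+r_\omega(y)-p^*\cdot w_\omega(y).
\end{equation}
For a function $\Phi(z,\omega)$, with $\Pi$ acting on its second argument, let
\[
\DD_y\Phi(z,\omega)=(\Pi\Phi)(z+w_\omega(y),\omega)-\Phi(z,\omega).
\]
An expression of \emph{weight} $j$ in $U$ is a linear combination of products of partial derivatives of $U$, where in each product the orders are positive and sum to $j$. The coefficients may depend on $\omega$, but not on $z$ or $U$.

\begin{lem}[One-step expansion]\label{l:exp}
The following statements hold wherever $d$ exceeds a constant.
\begin{enumerate}
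\item[(a)] There are expressions $\Gamma_1,\Gamma_2,\Gamma_3$ of weights $1,2,3$, and an expression $\T$ of weight $3$ that does not depend on $\omega$, with this property. For $U\in\Sc_0$, $\hat U=U+\sum_j\Gamma_j[U]$ and $y=\nabla U(z)$,
\[
r_\omega(y)+\DD_y\hat U=\N[U]+\T[U]+O(d^{-4}).
\]
Moreover, $\hat U-U=O(d^{-1})$ and $\nabla(\hat U-U)=O(d^{-2})$.
\item[(b)] To every smooth $F$ corresponds a function $\check F(z,\omega)$ with this property. If $|\nabla^jF|\le Md(z)^{-j}$ for $j=1,2,3$ within distance $\bar w$ of $z$, then at $z$
\[
\check F-F=O(Md^{-1}),\qquad\DD_{P(z)}\check F=\LL F+O(Md^{-3}).
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) Expand $U(z+w)$ to third order in $w$, and $\Gamma_j(z+w)$ to order $3-j$. Insert the Taylor polynomials of $w_\omega(y)$ and $r_\omega(y)$ of degrees $2$ and $3$. All remainders, and all terms of weight at least $4$, are $O(d^{-4})$. The part of weight $j\le3$ has the form $(\Pi-I)\Gamma_j+b_j$, where $b_j$ is determined by $\Gamma_1,\dots,\Gamma_{j-1}$. For a finite irreducible chain, the range of $I-\Pi$ consists of all functions with steady-state mean zero. We can therefore choose the coefficients of $\Gamma_1,\Gamma_2,\Gamma_3$ in turn so that the part of weight $j$ equals the steady-state mean of $b_j$.

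Write $w_\omega=w_\omega(0)$ and $K_\omega=-\nabla^2\varphi_\omega(0)$. Then $b_1=w_\omega\cdot\nabla U$ has mean zero, and $\Gamma_1=s_\omega\cdot\nabla U$ with $s-\Pi s=w$. Since $r_\omega(y)=\frac12|y|^2_{K_\omega}+O(|y|^3)$ and $w_\omega(y)=w_\omega-K_\omega y+O(|y|^2)$,
\begin{align*}
b_2&=-\tfrac12|y|_{K_\omega}^2+\tfrac12w_\omega^{\mathsf T}(\nabla^2U)w_\omega+w_\omega^{\mathsf T}(\nabla^2U)(\Pi s)_\omega\\
&=-\tfrac12|y|_{K_\omega}^2+\tfrac12\mathrm{tr}\big[\big(s_\omega s_\omega^{\mathsf T}-(\Pi s)_\omega(\Pi s)_\omega^{\mathsf T}\big)\nabla^2U\big].
\end{align*}
The sum $\sum_kw_{\omega_k}$ differs by a bounded amount from the martingale $\sum_k(s_{\omega_{k+1}}-(\Pi s)_{\omega_k})$. So $ss^{\mathsf T}-(\Pi s)(\Pi s)^{\mathsf T}$ has mean $\Sigma$, and $b_2$ has mean $\N[U]$. Define $\T[U]$ as the mean of $b_3$.

(b) Take $\check F=F+s_\omega\cdot\nabla F+\Gamma'$, where $\Gamma'$ is a linear combination of the $\partial_i\partial_jF$ and the $P_i\partial_jF$, with coefficients depending on $\omega$. The same expansion shows that, up to $O(Md^{-3})$, the quantity $\DD_{P}\check F$ equals
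\[
(\Pi-I)\Gamma'-(K_\omega P)\cdot\nabla F+\tfrac12w_\omega^{\mathsf T}(\nabla^2F)w_\omega+w_\omega^{\mathsf T}(\nabla^2F)(\Pi s)_\omega .
\]
Choose $\Gamma'$ so that this expression equals its mean, which is $\LL F$.
\end{proof}

The term $T=\T[V]$ is $O(d^{-3})$, and it is odd because $V$ is even. The next lemma cancels it. Call a cell \emph{admissible} if it is separable or if $\max\{L_1,L_2\}\le L^{4/3}$.

\begin{lem}[Third-order corrector]\label{l:corr}
On every admissible cell with $L$ large, there are $\chi_+,\chi_-\in\Sc_{3/5}$ with
\[
\pm(\LL\chi_\pm+T)\ge-CL^{-1}d^{-2}\qquad\text{on }\{d>4\}.
\]
\end{lem}

\begin{proof}
\emph{Separable cells.} Put $\alpha_i=\Sigma_{ii}/K_{ii}$ and $\tau_i=\pi\alpha_i/L_i$, so that $P_i=\tau_i\tan(\pi z_i/L_i)$. Let $\rho_i=(P_i^2+\tau_i^2)^{1/2}$ and $d_i=L_i/2-|z_i|$. Then $\rho_i\asymp1/d_i$, $P_i'=\rho_i^2/\alpha_i$ and $\rho_i'=\rho_iP_i/\alpha_i$. Hence, for constants $a_1,a_2$ independent of $L_1,L_2$,
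\[
T=a_1P_1^3+a_2P_2^3+O\big(|P_1P_2|\,|P|+L^{-2}d^{-1}\big).
\]
From $\LL P_i=0$ and the chain rule,
\begin{gather*}
\LL(P_i\ln\rho_i)=\frac{\Sigma_{ii}}{2\alpha_i^2}\,(P_i^3+3\tau_i^2P_i),\qquad
\LL\rho_i=\frac{\Sigma_{ii}}{2\alpha_i^2}\,\tau_i^2\rho_i,\\
\frac{\LL\sqrt{\rho_1\rho_2}}{\sqrt{\rho_1\rho_2}}=\frac12\sum_i\frac{\LL\rho_i}{\rho_i}-\frac18\Big|\Big(\frac{P_1}{\alpha_1},-\frac{P_2}{\alpha_2}\Big)\Big|_\Sigma^2\le CL^{-2}-c|P|^2 .
\end{gather*}
Since $|P_1P_2|\,|P|\le\sqrt{\rho_1\rho_2}\,|P|^2$, the required inequalities hold for
\[
\chi_\pm=-\sum_i\frac{2a_i\alpha_i^2}{\Sigma_{ii}}\,P_i\ln\rho_i\mp M\sqrt{\rho_1\rho_2}
\]
with a large constant $M$. The $j$th derivatives of the summands are $O(d_i^{-1-j}\ln d_i)$ and $O(d^{-1-j})$, so $\chi_\pm\in\Sc_{3/5}$.

\emph{Cells with $\max\{L_1,L_2\}\le L^{4/3}$.} We solve $\LL\chi=-T$ exactly, first near the boundary and then in the bulk.

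Let $\beta=14/15$. By Lemma~\ref{l:lyap}, there is a constant $\epsilon\in(0,1/4)$ such that $\LL F_\beta\le-cd^{-3}$ on $O=\{2<d<\epsilon L\}$. This set satisfies an exterior cone condition. So the problem $\LL\chi_1=-T$ in $O$, $\chi_1=0$ on $\partial O$, has a unique solution that is continuous up to the boundary \cite[Thm.~9.30]{GT}. Since $P$ and $T$ are odd, uniqueness shows that $\chi_1$ is odd. The maximum principle gives $|\chi_1|\le CF_\beta$, and interior estimates give $|\nabla^j\chi_1|\le C_jd^{-j-\beta}$ for $4\le d\le\epsilon L/2$.

Take a smooth even cutoff $\zeta$ with $\zeta=1$ for $d\le\epsilon L/4$, $\zeta=0$ for $d\ge\epsilon L/2$, and $|\nabla^j\zeta|\le C_jL^{-j}$. The function $G=T+\LL(\zeta\chi_1)$ vanishes for $2<d<\epsilon L/4$, and we extend it by zero to $\Omega$. It is smooth and odd, and $|\nabla^jG|\le C_jL^{-2-\beta-j}$ for $j\ge0$.

To solve $\LL\chi_2=-G$, consider the diffusion $dx_t=-KP(x_t)\,dt+\Sigma^{1/2}dW_t$. It never leaves $\Omega$, because $V\ge0$, $\LL V\le\lambda$, and $V\to\infty$ at $\partial\Omega$. Couple two copies $x_t,x_t'$ by reflection \cite{LR}. That is, with $\delta=x-x'$ and $\mathbf n=\Sigma^{-1/2}\delta/|\Sigma^{-1/2}\delta|$, drive $x'$ by $(I-2\mathbf n\mathbf n^{\mathsf T})dW$ until the copies meet, and let them move together afterwards. The noise in $\delta$ is parallel to $\delta$, so the norm $\sigma=|\delta|_{K^{-1}}$ has no It\^o correction:
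\[
d\sigma=-\frac{\delta\cdot(P(x)-P(x'))}{\sigma}\,dt+\frac{2\sigma}{|\Sigma^{-1/2}\delta|}\;\mathbf n\cdot dW .
\]
The drift is nonpositive by convexity, the volatility is at least $c$, and $\sigma\le\bar\sigma=CL^{4/3}$. It\^o's formula for $\sigma(2\bar\sigma-\sigma)$ shows that copies started at $z$ and $z'$ meet after a mean time of at most $CL^{4/3}|z-z'|$. Therefore
\[
\int_0^\infty\big|\E_zG(x_t)-\E_{z'}G(x_t)\big|\,dt\le CL^{4/3-2-\beta}|z-z'|=CL^{-8/5}|z-z'| .
\]
By symmetry, $\E_0G(x_t)=0$. So $\chi_2(z)=\int_0^\infty\E_zG(x_t)\,dt$ converges absolutely and is $CL^{-8/5}$-Lipschitz.

By the Markov property, $\chi_2(x_t)+\int_0^tG(x_s)\,ds$ is a martingale. Hence, on every small disc, $\chi_2$ coincides with the classical solution of $\LL u=-G$ that has the same boundary values. So $\chi_2$ is smooth and $\LL\chi_2=-G$. Interior estimates for $\chi_2-\chi_2(z)$ give, for $j\ge1$ and $d>4$,
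\[
|\nabla^j\chi_2|\le C_jd^{-j}\big(dL^{-8/5}+d^2L^{-2-\beta}\big)\le C_j'd^{-j-3/5}.
\]
Take $\chi_+=\chi_-=\zeta\chi_1+\chi_2$.
\end{proof}

\begin{lem}[Test function bound]\label{l:test}
Let $U\in\Sc_0$ on a cell with $\overline R\subset\{d\ge m\}$. If $m$ is large enough, then
\[
\gap\ge\min_{\overline R}\big(\N[U]+\T[U]-Cd^{-4}\big).
\]
The threshold for $m$ and the constant $C$ depend on $U$ only through the constant in the definition of $\Sc_0$.
\end{lem}

\begin{proof}
Fix a policy and let $\Delta_k=Z_{k+1}-Z_k$. If there is no data overflow, $\Delta_k$ dominates the nominal increment of the chosen action in both components. If there is one, then $D_k=D_{\max}$, and $\Delta_k$ dominates the nominal increment of skipping with the same transmit energy. In both cases $D_k+p\cdot\Delta_k\ge\phi_{\omega_k}(p)$ for all positive prices $p$. With $r_k=D_k+p^*\cdot\Delta_k-\phi_{\omega_k}(p^*)$, this gives
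\begin{equation}\label{eq:slot}
r_k+y'\cdot\Delta_k\ge\varphi_{\omega_k}(y')\qquad\text{for }|y'|\le y_0 .
\end{equation}

Write $z=Z_k$, $\omega=\omega_k$, $y=\nabla U(z)$ and $v=\Delta_k-w_\omega(y)$. For large $m$ we have $|y|\le y_0/2$. Expanding $\varphi_\omega$ around $y$ in \eqref{eq:slot} gives $r_k-r_\omega(y)+y'\cdot v\ge-C|y'-y|^2$. The choice $y'=y-c\,v/\max\{1,|v|\}$ with small $c$ yields
\[
r_k-r_\omega(y)+y\cdot v\ge c'\min\{|v|^2,|v|\}.
\]
Let $\Psi=(\Pi\hat U)(\cdot,\omega)$. The segment from $z+w_\omega(y)$ to $Z_{k+1}$ lies in the convex set $\{d\ge m/2\}$. On this segment $|\nabla\Psi-y|\le C/m$, and $|\nabla\Psi-y|\le Cd(z)^{-2}$ if $|v|\le1$. Thus
\[
r_k+\Psi(Z_{k+1})-r_\omega(y)-\Psi(z+w_\omega(y))
\]
is at least $(c'-C/m)|v|\ge0$ if $|v|>1$, and at least $c'|v|^2-Cd^{-2}|v|\ge-C'd^{-4}$ otherwise. By Lemma~\ref{l:exp}(a),
\[
r_k+(\Pi\hat U)(Z_{k+1},\omega_k)-\hat U(Z_k,\omega_k)\ge\big(\N[U]+\T[U]-Cd^{-4}\big)(Z_k).
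\]
Since the policy is causal, the second term has the same expectation as $\hat U(Z_{k+1},\omega_{k+1})$. Average over $k$. The terms in $\hat U$ and in $p^*\cdot\Delta_k$ telescope to bounded quantities, and \eqref{eq:Dstar} finishes the proof.
\end{proof}

We now prove Proposition~\ref{p:lower}. Define an outer cell $\Omega^+$ as follows. If $\Omega^-=R$, let $\Omega^+=R_{A+2m,B+2m}$. In the case \eqref{eq:inner}, keep the normals of $\Omega^-$ and take the widths $A+|\kappa|B+2m$ and $B+2m$. The remaining case is symmetric. Both $\Omega^-$ and $\Omega^+$ are admissible, and $d\ge m$ on $\overline R$ for the cell $\Omega^+$. For fixed $m$ and large $A,B$,
\begin{equation}\label{eq:sand}
\Lambda(\Omega^+)\le\Lambda(A,B)\le\Lambda(\Omega^-)\le\Lambda(\Omega^+)+C_m(A^{-3}+B^{-3}).
\end{equation}
If $\Omega^-=R$, the last inequality follows by scaling from $\Omega^+\subset(1+2m/\min\{A,B\})R$. In the case \eqref{eq:inner}, formula \eqref{eq:sep} bounds the difference by $C_m(BA^{-3}+B^{-3})$, and $BA^{-3}\le B^{-3}$.

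On $\Omega^+$ take
\[
U=V+\Theta,\qquad\Theta=-\epsilon V+\chi_++F_{11/10},\qquad\epsilon=M/L\le1 .
\]
Then $|\nabla^j\Theta|\le C(\epsilon+d^{-3/5})d^{-j}$ for $1\le j\le 4$. So $U\in\Sc_0$ with a constant independent of $m$ and $M$, and
\[
\N[U]=\lambda+\LL\Theta-\tfrac12|\nabla\Theta|_K^2,\qquad
\T[U]=T+O\big((\epsilon+d^{-3/5})d^{-3}\big).
\]
By \eqref{eq:LV} and Lemmas~\ref{l:lyap} and~\ref{l:corr},
\begin{align*}
\N[U]+\T[U]-Cd^{-4}\ge{}&\lambda-C\epsilon L^{-2}+\big(cd^{-31/10}-Cd^{-16/5}\big)\\
&+\big(c\epsilon-C\epsilon d^{-1}-CL^{-1}-C\epsilon^2\big)d^{-2},
\end{align*}
where the constants do not depend on $m$ or $M$. Choose first $m$, then $M$, and then $L_0$ large, so that both brackets are nonnegative for $d\ge m$. Lemma~\ref{l:test} gives $\gap\ge\Lambda(\Omega^+)-CML^{-3}$, and \eqref{eq:sand} completes the proof.

\subsection*{Proof of Proposition \ref{p:upper}}

We work on the cell $\Omega^-$ and choose first $m$, then $m'$, and then $L_0$ large.

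\emph{Step 1: Feasibility.} A reset maps $Y^+$ to $Y^+-m'\xi(Y^+)$. It moves the virtual state by at most $2m'$, to a point with $d\ge m'$. Thus $d(Y_k)\ge m$ and $d(Y_k^+)\ge m-\bar w\ge m/2$ at all times.

In a regular slot, the price is within $C/m$ of $p^*$. So the rates and energies of the minimizer are bounded independently of $m$, while $Y_k$ is at distance at least $cm$ from $\partial R$. Since $Z_k\le Y_k$, the action neither drains the battery nor fills the memory. Spending the surplus gives $Z_{k+1,2}=Y^+_{k,2}$. Let $f$ and $g$ be the rates of the minimizer. The surplus can only increase the channel rate, and $Y_{k,1}+A/2\ge g$, so
\[
X_{k+1}\le[X_k-g]^++f\le Y_{k,1}+A/2-g+f .
\]
Hence $Z_{k+1}\le Y_k^+$. Recovery slots are feasible by definition, and they occur only at the start or in a run following a reset.

After a reset, each component of $Z-Y$ is at most $J=Cm'$. At most $\lceil J/g_0\rceil$ transmissions restore $Z_1\le Y_1$. After them, a harvest of $J+e_0\lceil J/g_0\rceil$ restores $Z_2\le Y_2$. From any state of the chain, the mean times to harvest a fixed amount and to reach the channel state $h_0$ are bounded. So the conditional mean length of each such recovery run is bounded by a constant. The initial run has finite mean length.

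\emph{Step 2: Averaging.} Fix a horizon $n$. Let $\nu$ be the expected number of resets up to $n$, divided by $n$, and let
\[
\langle G\rangle=\frac1n\,\E\sum_{k\le n,\ k\text{ regular}}G(Y_k,\omega_k).
\]
We omit terms that vanish as $n\to\infty$ for fixed $A$ and $B$. The sum of the $w_k$ over regular slots is bounded, apart from the displacements caused by resets. So \eqref{eq:Dstar}, \eqref{eq:dist} and Step~1 give
\begin{equation}\label{eq:cost}
\frac1n\sum_{k\le n}\E[D_k]-\bar D^*\le\langle r_\omega(P)\rangle+C\nu .
\end{equation}
For a function $\Phi$ that is bounded on $\{d\ge m/2\}$, telescoping $\Phi(Y_k,\omega_k)$ gives
\begin{equation}\label{eq:tel}
\langle\DD_P\Phi\rangle=\frac1n\,\E\sum_{\text{resets }k\le n}\big[\Phi(Y_k^+,\omega_{k+1})-\Phi(Y_{k+1},\omega_{k'})\big].
\end{equation}
Here $k'$ is the next regular slot after $k$, or $n+1$ if that is earlier. For $\Phi=\check V$, $\hat V$ or $\check\chi_-$, each bracket is bounded by a constant, because the gradients of $V$ and $\chi_-$ and the corrections in Lemma~\ref{l:exp} are bounded on $\{d\ge m/2\}$. For these three functions, therefore, $\langle\DD_P\Phi\rangle=O(\nu)$.

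\emph{Step 3: Resets are rare.} Let $F=F_1-F_{11/10}$. For large $m$, Lemmas~\ref{l:lyap} and~\ref{l:exp}(b) give
\[
\check F\asymp d^{-1}\ \text{ on }\{d\ge m/2\},\qquad
\DD_P\check F\le CL^{-1}d^{-2}-cd^{-31/10}\ \text{ on }\{d\ge m\}.
\]
For $\Phi=\check F$, each bracket in \eqref{eq:tel} is at least $c/m-C/m'$. This is a positive constant if $m'/m$ is large. Hence
\[
\nu+\langle d^{-31/10}\rangle\le CL^{-1}\langle d^{-2}\rangle .
\]
By \eqref{eq:LV} and Lemma~\ref{l:exp}(b), $\DD_P\check V\le CL^{-2}-cd^{-2}$ on $\{d\ge m\}$. Hence $\langle d^{-2}\rangle\le CL^{-2}+C\nu$. For large $L$, the two inequalities combine to
\begin{equation}\label{eq:rare}
\langle d^{-2}\rangle\le CL^{-2},\qquad\nu+\langle d^{-31/10}\rangle\le CL^{-3}.
\end{equation}

\emph{Step 4: The distortion.} Lemma~\ref{l:exp}(b) gives $\DD_P\check\chi_-=\LL\chi_-+O(d^{-18/5})$. By Step~2 and \eqref{eq:rare}, $\langle\LL\chi_-\rangle=O(L^{-3})$. Lemma~\ref{l:corr} then yields
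\[
\langle T\rangle\le-\langle\LL\chi_-\rangle+CL^{-1}\langle d^{-2}\rangle\le CL^{-3}.
\]
Finally, Lemma~\ref{l:exp}(a) with $U=V$ gives
\[
\langle r_\omega(P)\rangle\le\lambda+\langle T\rangle+C\langle d^{-4}\rangle+C\nu\le\Lambda(\Omega^-)+CL^{-3}.
\]
Together with \eqref{eq:cost}, \eqref{eq:rare} and \eqref{eq:sand}, this proves Proposition~\ref{p:upper}.

\subsection*{Proof of Proposition \ref{p:sharp}}

Fix an overhead $E_{\mathrm o}>0$. Add it to every harvest, and to the energy of every pair in $\mathcal A_q$ without changing its rate. Raise $D_{\max}$ to $D_{\max}+2p_2^*E_{\mathrm o}$ and add the corresponding skip action. For $p_2<2p_2^*$, the new skip action is worse in \eqref{eq:dual} than the shifted old one. So the $\phi_\omega$ are unchanged near $p^*$, and so are $\bar D^*$, $K$ and $\Sigma$.

For $B>E_{\mathrm o}$, the new system has $E_k\ge E_{\mathrm o}$ for $k\ge2$. So $Z_k$ stays in a translate of $\overline R_{A,B-E_{\mathrm o}}$. The proof of Proposition~\ref{p:lower} uses the dynamics only through such a confinement and through \eqref{eq:slot}. For $A=B^2$ and large $B$, the gap of the new system is therefore at least $\Lambda(B^2,B-E_{\mathrm o})-CB^{-3}$, with $C$ independent of $E_{\mathrm o}$. The gap of the old system is at most $\Lambda(B^2,B)+CB^{-3}$. By Proposition~\ref{p:closed}(a), whose proof uses only Proposition~\ref{p:pde},
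\[
\Lambda(B^2,B-E_{\mathrm o})-\Lambda(B^2,B)=\frac{\pi^2\Sigma_{22}^2E_{\mathrm o}}{K_{22}B^3}+O(B^{-4}).
\]
It remains to take $E_{\mathrm o}$ large.

\subsection*{Proof of Proposition \ref{p:sing}}

The proofs of Lemmas~\ref{l:exp} and~\ref{l:test} do not use $\Sigma\succ0$, and Lemma~\ref{l:exp}(b) uses only that $V\in\Sc_0$. Given $U\in C^\infty(\mathbb R^2)$, apply Lemma~\ref{l:test} to $U(z/t)$ on the cell $2tR_{a,b}$. This gives
\[
\gap\ge t^{-2}\min_{\overline R_{a,b}}\N[U]-O(t^{-3}).
\]
So the lower limit is at least $\Lambda(a,b)$.

For the upper limit, fix $\epsilon\in(0,1]$. Let $V_\epsilon$ and $\Lambda_\epsilon$ be given by Proposition~\ref{p:pde} on $R_{a,b}$, with $\Sigma+\epsilon I$ in place of $\Sigma$. Run the policy of Definition~\ref{def:policy} on $tR_{a,b}$ with $V(z)=V_\epsilon(z/t)$. Constants may now depend on $a$, $b$ and $\epsilon$, and $\N$ and $\LL$ are formed with the true $\Sigma$. The bounds on $V$ in \eqref{eq:est} and \eqref{eq:xi} remain valid, and so do Steps~1 and~2 of the proof of Proposition~\ref{p:upper}. Convexity gives $\N[V]\le t^{-2}\Lambda_\epsilon$.

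Let $F=e^{\theta V}\ge1$, where now $\theta>0$ satisfies $\theta\Sigma\preceq K/2$. Then $\LL F\le\theta F(t^{-2}\Lambda_\epsilon-\frac14|P|_K^2)$. For large $m$, Lemma~\ref{l:exp}(b) with $M=CF(z)$ gives $|\check F-F|\le F/2$ and
\[
\DD_P\check F\le F(Ct^{-2}-2cd^{-2})\le C't^{-2}-cFd^{-2}.
\]
The last step uses that $F$ is bounded wherever $d/t$ is bounded below. Integrating \eqref{eq:xi} and \eqref{eq:est} along the path of a reset, on which $\xi$ varies by $O(m'/t)$, gives
\[
V(Y_k^+)-V(Y_{k+1})\ge\int_0^{m'}\frac{c\,ds}{m+2s}-\frac{C(m')^2}{t}.
\]
If $m'/m$ and then $t$ are large, this implies $F(Y_{k+1})\le F(Y_k^+)/4$. Each bracket in \eqref{eq:tel} for $\Phi=\check F$ is then at least $F(Y_k^+)/8$.

Let $\mu_t=\inf\{F(z):d(z)\le\sqrt t\}$, which tends to infinity by \eqref{eq:hjb}. From \eqref{eq:tel} we get $\mu_t\nu+\langle Fd^{-2}\rangle\le Ct^{-2}$. Hence
\[
\nu=o(t^{-2}),\qquad\langle d^{-3}\rangle\le(\mu_t^{-1}+t^{-1/2})\langle Fd^{-2}\rangle=o(t^{-2}).
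\]
Lemma~\ref{l:exp}(a) and \eqref{eq:cost} now show that the upper limit is at most $\Lambda_\epsilon$.

It remains to let $\epsilon\to0$. Fix $s\in(0,1)$, and let $U$ be the mollification of $V_\epsilon$ at radius $\delta=(1-s)\min\{a,b\}/4$. By \eqref{eq:grad}, $|\nabla^2U|\le C\delta^{-2}$ on $s\overline R_{a,b}$, with $C$ independent of $\epsilon$. On the same set, Jensen's inequality gives $\N[U]+\frac\epsilon2\Delta U\ge\Lambda_\epsilon$. Thus
\[
s^{-2}\Lambda(a,b)=\Lambda(sR_{a,b})\ge\Lambda_\epsilon-C\epsilon\delta^{-2}.
\]
Letting $\epsilon\to0$ and then $s\to1$ gives $\limsup_{\epsilon\to0}\Lambda_\epsilon\le\Lambda(a,b)$, as required.

\subsection*{Proof of Proposition \ref{p:closed}}

(a) Take $n_1=(1,-\kappa)$, $n_2=(0,1)$ and $L_2=B$. The rectangle $R_{A,B}$ contains the cell with $L_1=A-|\kappa|B$ and is contained in the cell with $L_1=A+|\kappa|B$. Apply \eqref{eq:sep}, the monotonicity of $\Lambda$, and the intermediate value theorem.

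(b) Let $u>0$ be the first Dirichlet eigenfunction of $-\mathrm{tr}(\Sigma\nabla^2)$ on $R_{A,B}$, with eigenvalue $\mu_1$. Then $V=-\tau\ln u$ tends to $\infty$ at the boundary and satisfies $\N[V]=\tau\mu_1/2$. Apply Step~1 of the proof of Proposition~\ref{p:pde} and change variables by $\Sigma^{-1/2}$.

(c) Choose the units of data and energy so that $K_{11}=K_{22}=1$. Then $0<|\kappa|<1$ and $\Sigma_{11}\ne\Sigma_{22}$. Suppose that $\Lambda=c_1A^{-2}+c_2B^{-2}$. Part (a) with $A\to\infty$ determines both $c_1$ and $c_2$. So does its counterpart with the buffers exchanged. Equating the two results gives
\begin{align*}
\Sigma_{11}-2\kappa\Sigma_{12}+\kappa^2\Sigma_{22}&=\sqrt{1-\kappa^2}\,\Sigma_{11},\\
\Sigma_{22}-2\kappa\Sigma_{12}+\kappa^2\Sigma_{11}&=\sqrt{1-\kappa^2}\,\Sigma_{22}.
\end{align*}
Subtracting and dividing by $\Sigma_{11}-\Sigma_{22}$ yields $1-\kappa^2=\sqrt{1-\kappa^2}$, a contradiction. The statement about $\gap$ follows by applying Theorem~\ref{thm} along rays.

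\end{document}
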